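# Many Ways to be Indifferent: Counting the Stable Steady-States of Coarse Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many stable steady-states can a coarse Q-learner have in a single decision problem? With $n$ similarity classes, Jehiel and Satpathy obtain $n!$, one for each strict ranking. We determine the order of the maximum for generic payoffs and high sensitivity. If the menus are all sets of at most $k$ classes, with $k\ge2$ fixed, it is $(n!)^{k-1}$ up to a factor exponential in $n$. More generally, for any connected family of menus that is closed under non-empty subsets and has menus of size at most $k$, it is $\prod_s d_s$ up to a factor $e^{O(kn)}$, where $d_s$ is the number of menus containing class $s$. If every non-empty set is a menu, it is $2^{\Theta(n^2)}$. The lower bounds use only steady-states at which the learner is, in the limit, indifferent among all her classes.

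**Keywords:** Reinforcement Learning, Valuation Equilibrium, Number of Equilibria

**JEL Codes:** C62, C73, D83

## 1 Introduction

A learner who keeps one payoff estimate per alternative in a stationary bandit problem has a single steady-state. Jehiel and Satpathy (2024) show that this fails when she keeps one estimate per *similarity class* and the set of available classes, the *menu*, varies at random. In their Coarse Q-learning (CQL) model, high payoffs in single-class menus produce a unique steady-state, which features indifference. Low payoffs in those menus produce multiplicity. Under a monotonicity condition on the menu probabilities, all $n!$ rankings of the $n$ classes are then stable at once.

In this paper, we ask whether $n!$ is the ceiling. A highly sensitive learner picks a class of highest valuation, so one might expect little room for anything beyond her rankings. The two regimes above also suggest that indifference goes with uniqueness and strict preference with multiplicity.

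We find that indifference can generate far more multiplicity than strict preference. Against strictly ranked rivals, a class's chance of being chosen depends only on the best rival present. Against tied rivals, it depends on the whole set. Every menu can then have its own effect on the valuation of the class.

We call the largest number of stable steady-states, for generic payoffs and high sensitivity, the *capacity* of the menu distribution. Suppose that each single class is a menu, and let $d_s$ be the number of menus containing $s$. We first construct trees with many stable steady-states at which all classes are tied in the limit (Theorem 1). We then bound the number of all steady-states (Theorem 3). Suppose that the menus connect the classes, have size at most $k$, and are closed under non-empty subsets. Then the two results give, whatever the menu probabilities,

$$16^{-kn}\prod_s d_s\ \le\ \text{capacity}\ \le\ 24^n\prod_s d_s \qquad\text{(Theorem 4).}$$

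Thus, up to exponential factors, $n!$ is the right answer for binary menus. Admitting all three-class menus squares it, and admitting all four-class menus cubes it. When every non-empty set is a menu, the capacity exceeds $n!$ from $n=6$ on and grows as $2^{\Theta(n^2)}$. In this last case we determine the constant in the exponent only up to a factor of two.

The stable steady-states can also differ widely in behavior. When every non-empty set is a menu, there is a single tree in which *every* logit choice rule on all but $O(\log(n/\epsilon))$ of the classes is within $\epsilon$ of a stable steady-state (Theorem 2).

### 1.1 Literature Review

Valuation equilibrium is due to Jehiel and Samet (2007). The closest result to ours is Proposition 2 of Jehiel and Satpathy (2024), which gives the $n!$ stable steady-states. The revised version of that paper (Jehiel and Satpathy, 2026) adds persistent cycles and proves, by o-minimal geometry, that every tree has finitely many high-sensitivity limits of steady-states. Satpathy (2026) obtains finiteness for Markov decision problems. We know of no earlier explicit upper bound for general $n$, and of no earlier tree with more than $n!$ stable steady-states.

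The analogous question for games is classical. McKelvey and McLennan (1997) find the maximal number of regular totally mixed Nash equilibria by matching a complex root count with a real construction, and we follow the same plan. For bimatrix games, von Stengel (1999) shows that the natural count given by coordination games is not the maximum. Our equations differ from those of a game because one vector of logit weights governs mixing in all menus. Our lower bounds also require dynamic stability.

Several tools are borrowed. The use of Sard's theorem follows Harsanyi (1973). The root count rests on the work of Proudfoot and Speyer (2006) on reciprocals of linear forms; see also Terao (2002). Our patterns and tallies are the faces and lattice points of the Minkowski sums of simplices studied by Postnikov (2009). Multiplying real roots through a triangular system is a standard device in real algebraic geometry.

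Section 2 sets out the model and Section 3 illustrates the mechanism. Section 4 gives the constructions. Section 5 proves the upper bound and derives the capacity estimates. Section 6 concludes.

## 2 Model

### 2.1 Setup

We use the reduced decision tree of Jehiel and Satpathy (2024). The set of classes is $\mathcal S=\{1,\dots,n\}$, with $n\ge2$. Nature draws a non-empty set $\omega\subseteq\mathcal S$ with probability $p(\omega)$, and choosing $s\in\omega$ pays $\pi_\omega(s)$. The members of $H=\operatorname{supp}(p)$ are the *menus*, and sums over $\omega$ run over $H$. The *payoff vector* is $\pi=(\pi_\omega(s))_{s\in\omega\in H}$.

**Throughout, $H$ contains every singleton.** We write

$$m=|H|,\qquad d_s=|\{\omega\in H:s\in\omega\}|,\qquad \Delta=\prod_{s\in\mathcal S}d_s .$$

The family $H$ is *connected* if any two classes are joined by a chain of overlapping menus. It is *hereditary* if every non-empty subset of a menu is a menu. For a vector $x$, let $x(A)=\sum_{s\in A}x_s$.

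### 2.2 Learning Dynamics

Given valuations $v\in\mathbb R^n$ and a sensitivity $\beta>0$, the learner chooses $s\in\omega$ with probability $\sigma^s_\omega(v)=e^{\beta v_s}/\sum_{t\in\omega}e^{\beta v_t}$. For $u\in\mathbb R^n$, put $x_t=e^{u_t}$ and define

$$G_s(u)=\frac1{Q_s(x)}\sum_{\omega\ni s}\frac{p(\omega)\pi_\omega(s)}{x(\omega)},\qquad Q_s(x)=\sum_{\omega\ni s}\frac{p(\omega)}{x(\omega)} .$$

The map $G$ is unchanged when a constant is added to all coordinates of $u$. The expected payoff conditional on choosing $s$ is $G_s(\beta v)$. The CQL dynamics are

$$\dot v=G(\beta v)-v. \tag{1}$$

All our results concern (1), which is equation (6) of Jehiel and Satpathy (2024). Its steady-states are the *smooth valuation equilibria* (SVE). Equivalently, they solve

$$\sum_{\omega\ni s}p(\omega)\,\sigma^s_\omega(v)\,\big(\pi_\omega(s)-v_s\big)=0,\qquad s\in\mathcal S. \tag{2}$$

An SVE is *stable* if it is locally asymptotically stable under (1). It is *linearly stable* if all eigenvalues of its Jacobian have negative real parts. Every stable SVE that we construct is linearly stable. Such an SVE is also stable under the visit-count dynamics of Jehiel and Satpathy (2026, Section 3.1).

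**Definition 1 (Capacity).** The *capacity* $\kappa(p)$ is the supremum of the integers $N$ with the following property: the payoff vectors that have at least $N$ stable SVE for all sufficiently large $\beta$ do not form a Lebesgue-null set.

### 2.3 Connections with Valuation Equilibrium

**Definition 2 (Tie).** A *tie* is a vector $x=e^u\in(0,\infty)^n$ with $x_1=1$ and $G_1(u)=\dots=G_n(u)$. The common number $\lambda$ is its *value*. The tie is *stable* if all eigenvalues of

$$A(u)=\Big(\frac{\partial (G_s-G_1)}{\partial u_t}(u)\Big)_{s,t\ge2}$$

have negative real parts. Let $\iota(p)$ be the supremum, over payoff vectors, of the number of stable ties.

A tie describes a fully-mixed valuation equilibrium. Every class is valued at $\lambda$, class $s$ is chosen from $\omega$ with probability $x_s/x(\omega)$, and the learner's average payoff is $\lambda$.

**Lemma 2.1.** *Suppose that $\pi^0$ has $N$ distinct stable ties. There are an open ball $U$ around $\pi^0$ and a finite $\hat\beta$ with the following properties.*

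1. *The ties continue analytically to $N$ distinct stable ties of each $\pi\in U$.*
2. *For $\pi\in U$ and $\beta>\hat\beta$ there are $N$ distinct linearly stable SVE. Their valuations and choice probabilities are continuous in $(\pi,1/\beta)$ up to $1/\beta=0$, where they equal those of the ties.*

*In particular, $\iota(p)\le\kappa(p)$.*

*Proof.* See Appendix A.1. □

## 3 Illustrations

### 3.1 Example: Two Stable Ties

Let $n=3$ and let the seven menus be equally likely. Set

$$\pi_{\{2\}}(2)=2,\qquad \pi_{\{1,2\}}(2)=-3,$$

$$\pi_{\{3\}}(3)=1,\quad \pi_{\{1,3\}}(3)=-12,\quad \pi_{\{2,3\}}(3)=30,\quad \pi_{\{1,2,3\}}(3)=-20,$$

and let all other payoffs be zero. Then $G_1\equiv0$. With $x_1=1$, the sign of $G_2$ is that of $2/x_2-3/(1+x_2)$, so a tie requires $x_2=2$. At $x=(1,2,y)$, the sign of $G_3$ is that of

$$\frac1y-\frac{12}{y+1}+\frac{30}{y+2}-\frac{20}{y+3}=\frac{(1-y)(2-y)(3-y)}{y(y+1)(y+2)(y+3)} .$$

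There are three ties. The matrix $A$ is triangular at each, and the ties with $y=1$ and $y=3$ are stable. At both, the learner values every class at zero. From the full menu, however, she chooses with probabilities $(\frac14,\frac12,\frac14)$ at the first and $(\frac16,\frac13,\frac12)$ at the second.

### 3.2 Example: Adding a Fourth Class

Three tied classes with weights $1,2,4$ offer a fourth class eight different levels of competition, namely the subset sums $0,\dots,7$. Eight payoffs can then give the fourth class seven equilibrium weights, four of them stable.

For the counts to multiply, the same eight payoffs must work at both stable weights of class 3. We arrange this by choosing the payoffs of class 4 first, and then placing both stable weights of class 3 very close to $4$. The next section carries this out in general.

## 4 Decision Trees with Many Stable Ties

Given a labeling of the classes, let $a_s$ be the number of menus whose largest element is $s$. Thus $a_1=1$.

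**Theorem 1.** *If the classes are labeled so that $a_s\ge2$ for all $s\ge2$, then*

$$\iota(p)\ \ge\ \prod_{s=2}^n\Big\lfloor\frac{a_s}2\Big\rfloor\ \ge\ 3^{-n}\prod_{s=1}^na_s .$$

*If $H$ also contains every pair, then on a non-empty open set of payoff vectors there are $\prod_{s\ge2}\lfloor a_s/2\rfloor$ stable ties with pairwise different values.*

*Proof.* The second inequality holds because $\lfloor a/2\rfloor\ge a/3$ for $a\ge2$. The rest of the proof has four steps.

**Triangular payoffs**

For each $s\ge2$, take a non-empty family $H_s$ of menus with largest element $s$, and real numbers $(\gamma_\omega)_{\omega\in H_s}$. Set $\pi_\omega(s)=\gamma_\omega/p(\omega)$ for $\omega\in H_s$, and set all other payoffs to zero. Then $G_1\equiv0$. For $s\ge2$ we have $G_s=F_s/Q_s$, where

$$F_s(x_1,\dots,x_s)=\sum_{\omega\in H_s}\frac{\gamma_\omega}{x(\omega)} .$$

At a common zero of $F_2,\dots,F_n$, the entries of $A$ are $(x_t/Q_s)\,\partial F_s/\partial x_t$, so $A$ is lower triangular. Hence a positive vector $x$ with $x_1=1$ is a stable tie whenever

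$$F_s(x)=0\quad\text{and}\quad \frac{\partial F_s}{\partial x_s}(x)<0\qquad\text{for all }s\ge2. \tag{3}$$

**Placing the zeros**

Let $\xi_t=2^{t-1}$. The numbers $\xi(\omega\setminus\{s\})$, for $\omega\in H_s$, are distinct and non-negative. Take any $0<\zeta_1<\dots<\zeta_j$ with $j\le|H_s|-1$. By partial fractions, the $\gamma_\omega$ can be chosen so that

$$F_s(\xi_1,\dots,\xi_{s-1},y)=\frac{\prod_{i=1}^j(\zeta_i-y)}{\prod_{\omega\in H_s}\big(y+\xi(\omega\setminus\{s\})\big)} . \tag{4}$$

This function vanishes with negative derivative at $\zeta_1,\zeta_3,\zeta_5,\dots$.

**Nesting the scales**

Now let $H_s$ consist of all $a_s$ menus with largest element $s$. We choose the coefficients for $s=n,n-1,\dots,2$, starting from $\delta_n=1/2$.

Given $\delta_s\in(0,1/2]$, apply (4) with $a_s-1$ points of $I_s=(\xi_s-\delta_s,\xi_s+\delta_s)$. Of these zeros, $\lfloor a_s/2\rfloor$ have negative derivative. By the implicit function theorem, there is $\delta_{s-1}\in(0,\delta_s]$ with the following property. Whenever $|x_t-\xi_t|<\delta_{s-1}$ for all $t<s$, the function $F_s(x_1,\dots,x_{s-1},\cdot)$ has at least $\lfloor a_s/2\rfloor$ zeros in $I_s$ with negative derivative.

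Call the resulting payoff vector $\pi^0$. We solve (3) in the opposite order, starting from $x_1=1=\xi_1$. Suppose that $x_1,\dots,x_{s-1}$ have been chosen with $|x_t-\xi_t|<\delta_t$. Since $\delta_t\le\delta_{s-1}$, at least $\lfloor a_s/2\rfloor$ values $x_s\in I_s$ satisfy the $s$-th condition in (3). Later coordinates do not affect this condition. We obtain $\prod_{s\ge2}\lfloor a_s/2\rfloor$ distinct stable ties.

**Distinct values**

By Lemma 2.1, each of these ties $x$ continues to a ball $U$ around $\pi^0$, with an analytic value $\lambda_x(\pi)$ given by $G_1$. At $\pi^0$ the function $G_1$ vanishes identically in $u$. Therefore

$$\frac{\partial\lambda_x}{\partial\pi_\omega(1)}(\pi^0)=\frac{p(\omega)}{x(\omega)Q_1(x)}\qquad\text{for }\omega\ni1 .$$

Suppose that every pair is a menu. The ratio of these derivatives for $\omega=\{1\}$ and $\omega=\{1,t\}$ determines $x_t$. So different ties give different analytic functions $\lambda_x$, and their values are pairwise different on an open dense subset of $U$. □

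The ties just constructed lie close together. If we hold a few classes fixed, the ties of the others can be spread over the whole space of logit rules.

**Theorem 2.** *Suppose that every non-empty subset of $\mathcal S$ is a menu. Let $\epsilon\in(0,1)$, and suppose that $r=\lceil2\log_2(3n/\epsilon)\rceil$ is less than $n$. There are a non-empty open set of payoff vectors and a finite $\hat\beta$ such that the following holds for each of these payoff vectors and each $\beta>\hat\beta$. For every vector $y=(y_s)_{s>r}$ of positive weights, some stable SVE $v$ satisfies*

$$\Big|\sigma^s_\omega(v)-\frac{y_s}{y(\omega)}\Big|<\epsilon\qquad\text{whenever }s\in\omega\subseteq\{r+1,\dots,n\}.$$

*These SVE converge to ties as $\beta\to\infty$.*

*Proof.* See Appendix A.2. □

## 5 Decision Trees with Generic Payoffs

### 5.1 Steady-States are Bounded by Tallies

A *selection* picks one class $f(\omega)\in\omega$ from each menu, with no consistency requirement across menus. Its *tally* is the vector $c$ with $c_s=|f^{-1}(s)|$. Let $T$ be the number of different tallies.

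**Theorem 3.** *For every payoff vector outside a Lebesgue-null set, there is a finite $\hat\beta$ such that, for all $\beta>\hat\beta$, the number of SVE is at most*

$$24^n\,T\ \le\ 24^n\min\Big\{\Delta,\binom{m-1}{n-1}\Big\}.$$

*The same bound holds for the number of limits of SVE as $\beta\to\infty$, and for $\kappa(p)$.*

*Proof.* Since all singletons are menus, a tally satisfies $1\le c_s\le d_s$ and $\sum_sc_s=m$. This gives the two bounds on $T$.

To bound the SVE, we reduce (2) to finitely many rational systems, one for each way in which classes can be tied. We bound the solutions of each system by a number of tallies. We then show that no tally is used more than $16^n$ times.

**The limiting equations**

A *pattern* is a map $\tau$ on $H$ of the form $\tau(\omega)=\arg\max_{s\in\omega}w_s$ for some $w\in\mathbb R^n$. Its *groups* are the connected components of the family $\{\tau(\omega):\omega\in H\}$. They partition $\mathcal S$, and $w$ is constant on each.

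For a group $B$, consider the $|B|$ equations

$$R_s(x,\lambda):=\sum_{\omega:\,s\in\tau(\omega)}p(\omega)\frac{x_s}{x(\tau(\omega))}\big(\pi_\omega(s)-\lambda\big)=0,\qquad s\in B. \tag{5}$$

The $|B|$ unknowns are $\lambda\in\mathbb R$ and $x\in(0,\infty)^B$ with $x_{\min B}=1$. Let $N(\tau,B)$ be the number of solutions. We claim that, outside a null set of payoff vectors:

- **(G1)** every solution of every system (5) has a non-singular Jacobian;
- **(G2)** solutions for two different groups of the same pattern never have the same $\lambda$.

To see this, fix the payoffs in menus of size at least two. We can write $R_s=p(\{s\})\big(\pi_{\{s\}}(s)-h_s(x,\lambda)\big)$, where $h$ is smooth and does not involve the singleton payoffs. By Sard's theorem, (G1) holds for almost all singleton payoffs. If (G2) fails for groups $B$ and $B'$, the singleton payoffs of $B\cup B'$ lie in the image of a smooth map of $|B|+|B'|-1$ variables, which is null.

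There are finitely many patterns, and the exceptional set is semialgebraic and hence measurable. Fubini's theorem proves the claim. From now on, assume (G1) and (G2).

**Reduction to the limiting equations**

Let $v^j$ be an SVE at sensitivity $\beta_j$, where $\beta_j\to\infty$. Valuations at an SVE are averages of payoffs, so they are bounded. Along a subsequence, $v^j$ converges and each $\beta_j(v^j_s-v^j_t)$ has a limit $\ell_{st}\in[-\infty,\infty]$.

The relation $\ell_{st}>-\infty$ is complete and transitive. Represent it by $w_s\ge w_t$, and let $\tau$ be the pattern of $w$. Within a group $B$, all $\ell_{st}$ are finite. So the valuations in $B$ have a common limit $\lambda_B$, and we may set $x_s=\exp(\ell_{s,\min B})$.

The probability $\sigma^s_\omega(v^j)$ tends to $x_s/x(\tau(\omega))$ if $s\in\tau(\omega)$, and to zero otherwise. Passing to the limit in (2) shows that $(x|_B,\lambda_B)$ solves (5). We call $\tau$, together with $z^*=(x|_B,\lambda_B)_B$, the *type* of the subsequence. The number of types is at most

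$$N^*=\sum_\tau\prod_BN(\tau,B),$$

which is finite by the next step.

We show that two sequences of SVE with the same sensitivities and the same type eventually coincide. If $s\in\tau(\omega)$ and $t\in\omega\setminus\tau(\omega)$, then $w_t<w_s$. So $s$ and $t$ lie in different groups $B(s)$ and $B(t)$, and $\lambda_{B(t)}\le\lambda_{B(s)}$. By (G2), the inequality is strict.

For each $\beta$, use the coordinates $z=(x|_B,\lambda_B)_B$ defined by

$$v_s=\lambda_{B(s)}+\beta^{-1}\log x_s,\qquad x_{\min B}=1 .$$

Let $R^\beta(z)$ be the left side of (2) in these coordinates, and let $R(z)$ collect the left sides of (5). On a small closed ball around $z^*$, $R^\beta$ converges to $R$ in $C^1$. Indeed, for $s$ and $t$ as above, the weight of $t$ relative to $e^{\beta\lambda_{B(s)}}$ is $x_te^{-\beta(\lambda_{B(s)}-\lambda_{B(t)})}$. This term and its first derivatives are $O(\beta e^{-\eta\beta})$ for some $\eta>0$. The terms $\beta^{-1}\log x_s$ and their first derivatives are $O(1/\beta)$.

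The Jacobian $M=DR(z^*)$ is block diagonal, and it is invertible by (G1). On a smaller ball, $\|M^{-1}DR^\beta-I\|\le1/2$ for all large $\beta$, so $R^\beta$ is injective there. Both sequences converge to $z^*$ in these coordinates, so they eventually coincide.

Now suppose that there were $N^*+1$ distinct SVE at each of a sequence of sensitivities tending to infinity. Along a subsequence, each of the $N^*+1$ sequences of SVE has a type, and two have the same type. This is a contradiction. Hence there are at most $N^*$ SVE for large $\beta$. Since a type determines the limiting valuations, there are also at most $N^*$ limits.

**Counting solutions within a group**

Fix $\tau$ and a group $B$ of size $b$. Let $T(\tau,B)$ be the number of tallies obtained by picking one class from $\tau(\omega)$ for each menu with $\tau(\omega)\subseteq B$. We prove that

$$N(\tau,B)\le b\,T(\tau,B). \tag{6}$$

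If $b=1$, both sides equal one. For $b\ge2$ we use two published results.

*Reciprocal planes* (Proudfoot and Speyer, 2006, Lemma 2 and Theorem 4). Let $L_1,\dots,L_e$ be pairwise non-proportional, non-zero linear forms that span the dual of $\mathbb C^b$. The closure $Y\subseteq\mathbb P^{e-1}$ of the image of $x\mapsto[1/L_1(x):\dots:1/L_e(x)]$ is an irreducible variety of dimension $b-1$. Let $\mu$ be its degree. Then there are $\mu$ sets $J$, each indexing a basis of the dual space, such that the functions $\prod_{i\in J}1/L_i$ are linearly independent. (These are the bases with no broken circuit, whose products are standard monomials.)

*Bézout's inequality* (Fulton, 1998, Example 12.3.1). The intersection of an irreducible projective variety of degree $\delta$ with any number of hyperplanes has at most $\delta$ irreducible components.

Let $\mathcal E$ be the family of distinct sets $\tau(\omega)\subseteq B$. It contains all singletons of $B$, so the first result applies to the forms $x(E)$, $E\in\mathcal E$. Write $y_E=1/x(E)$. Coordinatewise inversion identifies the part of $Y$ where no $y_E$ vanishes with the part of $\mathbb P^{b-1}$ where no $x(E)$ vanishes.

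After division by $x_s$, each equation in (5) is linear in $y$ and affine in $\lambda$. It is therefore a hyperplane section of $Y\times\mathbb P^1$ in the Segre embedding, where this variety has degree $b\mu$. By (G1), distinct solutions of (5) are distinct isolated points of the complex intersection. Hence $N(\tau,B)\le b\mu$.

It remains to bound $\mu$. For each of the $\mu$ bases $J\subseteq\mathcal E$, define the polynomial

$$P_J=\prod_{s\in B}x_s\prod_{E\in\mathcal E\setminus J}x(E).$$

The $P_J$ are linearly independent, because they are the functions $\prod_{E\in J}1/x(E)$ times a common non-zero factor. The incidence matrix of $J$ has non-zero determinant, so there is a bijection $\phi:J\to B$ with $\phi(E)\in E$. Thus

$$P_J=\prod_{E\in J}x_{\phi(E)}\prod_{E\in\mathcal E\setminus J}x(E).$$

Every exponent vector in $P_J$ is therefore the tally of a selection from $\mathcal E$. By linear independence, there are at least $\mu$ such tallies.

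If several menus give the same set $\tau(\omega)$, fix the choice in all but one of them. This translates the tallies of $\mathcal E$ by a constant vector and makes them tallies counted by $T(\tau,B)$. So $\mu\le T(\tau,B)$, which proves (6).

**Summing over patterns**

Say that a tally $c$ is *compatible* with $\tau$ if it comes from a selection that picks from $\tau(\omega)$ in every menu. Since the groups are disjoint, $\tau$ is compatible with exactly $\prod_BT(\tau,B)$ tallies. We show that each tally is compatible with at most $16^n$ patterns.

Fix $c$ and one selection $f$ with tally $c$. Let $\tau$ be a compatible pattern, generated by $w$. Compatibility gives

$$\sum_\omega w_{f(\omega)}=w\cdot c=\sum_\omega\max_{s\in\omega}w_s ,$$

so $f(\omega)\in\tau(\omega)$ for every menu. With $\mathbf e_s$ denoting the unit vectors, let

$$\mathcal D=\{\mathbf e_{f(\omega)}-\mathbf e_t:t\in\omega\in H\}.$$

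Then $w\cdot\alpha\ge0$ for all $\alpha\in\mathcal D$. The set $\mathcal D_\tau=\{\alpha\in\mathcal D:w\cdot\alpha=0\}$ determines $\tau$, because a class $t\in\omega$ lies in $\tau(\omega)$ exactly when $\mathbf e_{f(\omega)}-\mathbf e_t\in\mathcal D_\tau$.

Choose from $\mathcal D_\tau$ a basis of its span, and let $\theta_\tau$ be the sum of the basis vectors. There are at most $n-1$ of them. Suppose that $\theta_\tau=\theta_{\tau'}$ for a compatible pattern $\tau'$ generated by $w'$. Then $w'\cdot\theta_\tau=0$. This is a sum of non-negative terms, so $w'$ is orthogonal to each basis vector, and $\mathcal D_\tau\subseteq\mathcal D_{\tau'}$. By symmetry the two sets are equal, so $\tau=\tau'$.

Each $\theta_\tau$ is a difference of two non-negative integer vectors with coordinate sums at most $n-1$. There are at most $\binom{2n-1}{n}^2\le16^n$ such differences, as required.

Finally, $b\le(3/2)^b$ for every positive integer $b$, so $\prod_B|B|\le(3/2)^n$. By (6),

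$$N^*\le(3/2)^n\sum_\tau\prod_BT(\tau,B)\le24^n\,T. \qquad\square$$

### 5.2 When Subsets of Menus are Menus

Theorem 1 credits each menu to one class, while $\Delta$ counts it for all its members. For hereditary families of small menus, a suitable labeling makes this loss small.

**Theorem 4.** *Let $H$ be hereditary.*

*(i) If $H$ is connected and its menus have size at most $k$, then*

$$16^{-kn}\Delta\ \le\ \iota(p)\ \le\ \kappa(p)\ \le\ 24^n\Delta .$$

*(ii) If $H$ contains every pair, then, whatever the sizes of its menus,*

$$3^{-n}\sqrt\Delta\ \le\ \iota(p)\ \le\ \kappa(p)\ \le\ 24^n\Delta .$$

*Proof.* By Lemma 2.1 and Theorem 3, only the first inequality in each part needs proof.

(i) We show by induction on $n$ that some labeling satisfies $a_s\ge2$ for $s\ge2$ and

$$\prod_sa_s\ge16^{-(k-1)(n-1)}\Delta . \tag{7}$$

Theorem 1 then gives the result. The induction starts at $n=1$, where both sides of (7) equal one.

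Let $n\ge2$. By heredity, the graph formed by the two-class menus is connected. It has a non-empty set $W$ of vertices, none of them a cut vertex, such that at most one vertex outside $W$ has a neighbor in $W$. If the graph has no cut vertex, take $W=\mathcal S$. Otherwise, take an end block with its cut vertex removed.

For $t\ne s$, let $q_{ts}$ be the fraction of the menus containing $t$ that also contain $s$. Removing $s$ maps these menus injectively to menus that contain $t$ but not $s$, so $q_{ts}\le1/2$. The bound on menu size gives $\sum_{s\ne t}q_{ts}\le k-1$.

If $q_{ts}>0$, then $t$ and $s$ are neighbors. Hence

$$\sum_{s\in W}\sum_{t\ne s}q_{ts}\le(|W|+1)(k-1)\le2|W|(k-1),$$

and some $s\in W$ has $\sum_{t\ne s}q_{ts}\le2(k-1)$.

Give this class the last label, so that $a_n=d_s\ge2$, and delete all menus containing it. The remaining family is hereditary and connected on the other $n-1$ classes. In it, class $t$ belongs to $d'_t=(1-q_{ts})d_t$ menus. Since $1-q\ge4^{-q}$ on $[0,1/2]$,

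$$\prod_{t\ne s}d'_t\ge16^{-(k-1)}\prod_{t\ne s}d_t .$$

The induction hypothesis now gives (7).

(ii) Since all pairs are menus, every labeling satisfies the hypothesis of Theorem 1. Fix one, and let $a'_s$ be the number of menus whose smallest element is $s$. A menu $\omega\ni s$ is determined by $\omega\cap\{1,\dots,s\}$ and $\omega\cap\{s,\dots,n\}$, both of which are menus. So $d_s\le a_sa'_s$. Hence either $\prod_sa_s$ or $\prod_sa'_s$ is at least $\sqrt\Delta$. Apply Theorem 1 to the labeling or to its reverse. □

**Corollary 1.** *The following statements hold for $\kappa(p)$, and also with $\iota(p)$ in its place.*

*(a) Let $H$ consist of all non-empty sets of at most $k$ classes, and let $n\to\infty$. For fixed $k\ge2$,*

$$\log\kappa(p)=(k-1)\log n!+O(n).$$

*If instead $k\ge2$ varies with $k=o(n)$, then $\log\kappa(p)\sim n\log\sum_{j<k}\binom{n-1}{j}$.*

*(b) If every non-empty set is a menu, then*

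$$2^{(n-1)(n-2)/2}\le\kappa(p)\le24^n\,2^{n(n-1)} .$$

*In particular, $\kappa(p)>n!$ for $n\ge6$.*

*(c) Let $2n\le m\le2^n-1$. Among distributions with $m$ menus that include the singletons,*

$$\max_p\ \log\kappa(p)=n\log(m/n)+O(n+\log^2m).$$

*Proof.* See Appendix A.3. □

With ten classes and all menus, for example, there are about $3.6$ million strict rankings. Theorem 1 gives an open set of trees with $2^{36}$, or about $69$ billion, stable ties, no two of which yield the same average payoff.

### 5.3 When Sensitivity is Fixed

When every non-empty set is a menu, the order $2^{\Theta(n^2)}$ does not depend on taking the high-sensitivity limit.

**Proposition 1.** *Fix $\beta>0$. For every payoff vector, the number of SVE with non-singular Jacobian is at most $2^{n(n-1)/2}\,\Delta\,(1+\sum_sd_s)^n$. If every non-empty set is a menu, the maximum over payoff vectors of the number of linearly stable SVE is $2^{\Theta(n^2)}$.*

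*Proof.* See Appendix A.4. □

## 6 Conclusion

A coarse learner keeps only $n$ numbers, but the number of stable states available to her depends on how many menus each class appears in. When all menus of up to $k$ classes occur, strict rankings give the right order of magnitude for $k=2$. For $k\ge3$, the capacity is far larger, and states of complete indifference attain its order. An observer who learns that the agent is indifferent among all her classes may therefore know very little about how she chooses.

These are extremal results. The open sets of payoffs in our constructions may be very small, and we have not estimated the sensitivity they require. We also leave open the constant in the exponent when every set is a menu. Corollary 1 places the limit points of $n^{-2}\log_2\kappa(p)$ between $1/2$ and $1$.

## A Omitted Proofs

### A.1 Lemma 2.1

*Proof.* Fix $u_1=0$ and consider the equations

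$$G_s(u;\pi)-G_1(u;\pi)=\varepsilon u_s,\qquad s=2,\dots,n .$$

At $(\pi,\varepsilon)=(\pi^0,0)$, each stable tie gives a solution whose Jacobian $A$ is invertible. The analytic implicit function theorem gives $N$ branches $u(\pi,\varepsilon)$ on a set $U\times(-\varepsilon_0,\varepsilon_0)$. Shrink this set so that the branches stay distinct and the eigenvalues of $A$ keep negative real parts along them. Setting $\varepsilon=0$ proves part 1.

For $\beta>1/\varepsilon_0$, put $u=u(\pi,1/\beta)$ and $v=G_1(u;\pi)\mathbf 1+u/\beta$. By translation invariance,

$$G_s(\beta v)=G_s(u)=G_1(u)+u_s/\beta=v_s ,$$

so $v$ is an SVE. Different branches give different SVE, since $u_s=\beta(v_s-v_1)$. The choice probabilities are $e^{u_s}/\sum_{t\in\omega}e^{u_t}$, which gives the stated continuity.

The Jacobian of (1) at $v$ is $\beta DG(u)-I$. Translation invariance gives $DG(u)\mathbf 1=0$, and the map induced by $DG(u)$ on $\mathbb R^n/\mathbb R\mathbf 1$ has matrix $A(u)$. The eigenvalues of the Jacobian are therefore $-1$ and the numbers $\beta\nu-1$, where $\nu$ is an eigenvalue of $A(u)$. All have negative real parts. □

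### A.2 Theorem 2

*Proof.* Let $\rho=3n/\epsilon$, $L=\log\rho$ and $h=\epsilon/3$. Let $X$ be the set of multiples of $h$ in $[0,(n-1)L]$. Then

$$|X|\le nL/h=\rho\log\rho\le\rho^2/2\le2^{r-1}.$$

We use the triangular payoffs from the proof of Theorem 1. For $2\le s\le r$, take $H_s=\{\{s\},\{1,s\}\}$ and apply (4) with the single zero $\xi_s$. For $s>r$, take $H_s=\{C\cup\{s\}:C\subseteq\{1,\dots,r\}\}$. This family has $2^r$ members, so we may apply (4) with $2|X|-1$ zeros. Choose them so that the odd-numbered zeros are the points $e^u$, $u\in X$.

For $s>r$, the function $F_s$ depends only on $x_1,\dots,x_r$ and $x_s$. By (3), every vector with $x_s=\xi_s$ for $s\le r$ and $\log x_s\in X$ for $s>r$ is a stable tie. By Lemma 2.1, for payoffs in a small ball and all large $\beta$, each of these ties has a stable SVE whose choice probabilities differ from its own by less than $\epsilon/3$. These SVE converge to ties.

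It remains to approximate a given $y$. Sort the numbers $\log y_s$, shorten to $L$ every consecutive gap that exceeds $L$, and translate so that the smallest number is zero. The results lie in $[0,(n-1)L]$.

In a menu $\omega\subseteq\{r+1,\dots,n\}$, consider the classes that are not separated from its highest-weighted class by a shortened gap. Their relative weights are unchanged. The other classes have total probability at most $ne^{-L}=\epsilon/3$, both before and after the change. So each choice probability moves by at most $\epsilon/3$.

Finally, round each log-weight down to $X$. This multiplies each probability by a factor in $[e^{-h},e^h]$, and so changes it by at most $1-e^{-h}\le\epsilon/3$. The three errors sum to less than $\epsilon$. □

### A.3 Corollary 1

*Proof.* (a) Every $d_s$ equals $d=\sum_{j<k}\binom{n-1}{j}$. By Theorem 4(i), both $\log\iota(p)$ and $\log\kappa(p)$ equal $n\log d+O(kn)$. For fixed $k$, use $d=\Theta(n^{k-1})$ and $n\log n=\log n!+O(n)$. For $k=o(n)$, the error term is negligible because $\log d\ge(k-1)\log\frac{n-1}{k-1}$.

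(b) Apply Theorems 1 and 3 with $a_s=2^{s-1}$ and $d_s=2^{n-1}$. At $n=6$ the lower bound is $1024>720$. Passing from $n$ to $n+1$ multiplies it by $2^{n-1}\ge n+1$.

(c) The upper bound follows from Theorem 3 and $\binom{m-1}{n-1}\le(em/n)^n$. For the lower bound, let $a=\lfloor m/n\rfloor\ge2$. For each $s$, choose $\min\{a,2^{s-1}\}$ sets with largest element $s$, including $\{s\}$. Add further sets until there are $m$, and let $p$ have this support. Then $a_s\ge2$ for $s\ge2$, and $a_s\ge a$ for all but at most $1+\log_2a$ classes. Theorem 1 gives

$$\log\iota(p)\ge(n-1-\log_2a)\log a-n\log3=n\log(m/n)-O(n+\log^2m). \qquad\square$$

### A.4 Proposition 1

*Proof.* We use the following theorem of Khovanskii (1991). Consider $n$ real polynomials, of degrees at most $\delta_1,\dots,\delta_n$, in the variables $v_1,\dots,v_n$ and in $q$ exponentials of real linear forms in $v$. They have at most $2^{q(q-1)/2}\,\delta_1\cdots\delta_n\,(1+\sum_i\delta_i)^q$ non-degenerate common zeros in $\mathbb R^n$.

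Put $x_t=e^{\beta v_t}$, and multiply the $s$-th coordinate of $G(\beta v)-v$ by the positive function $Q_s(x)\prod_{\omega\ni s}x(\omega)$. The result is a polynomial of degree at most $d_s$ in $(v,x)$, and non-degenerate zeros remain non-degenerate. Taking $q=n$ gives the stated bound. It is $2^{O(n^2)}$ because $d_s\le2^{n-1}$.

When every non-empty set is a menu, Theorem 1 and Lemma 2.1 give $2^{(n-1)(n-2)/2}$ linearly stable SVE at some sensitivity $\beta'$. Multiplying all payoffs and valuations by $\beta'/\beta$ turns them into SVE at sensitivity $\beta$ with the same Jacobians. □
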